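\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ninv}{\mathord{\sim}}
\newcommand{\Ginf}{\mathrm{G}^{\leq}_{\sim}}
\newcommand{\Gn}{\mathrm{G}^{\leq}_{n\sim}}
\newcommand{\GV}[1]{\mathbf{GV}_{#1\sim}}
\newcommand{\std}{[0,1]_{\mathrm{G}_\sim}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\JJ}{\mathsf{J}_3\times\mathsf{J}_4}

\begin{document}

\title{Maximal paraconsistency in degree-preserving G\"odel logics with an involution: a one-variable proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short and elementary proof of the classification, due to Coniglio, Esteva, Gispert and Godo, of the ideal and the saturated paraconsistent extensions of the degree-preserving $n$-valued G\"odel logics with involution ($n>4$), and we correct one point of its statement. By looking at the one-variable consequences of a contradiction, we show that each extension that is paraconsistent w.r.t.\ the involution is contained in $\J_3$, $\J_4$ or $\JJ$. The argument covers the infinite-valued logic as well. The correction is that $\JJ$, although maximally paraconsistent, has no deductive implication. The published classification holds word for word if the definition of saturation asks for modus ponens in place of the deduction-detachment theorem. Under the printed definition, it holds once $\JJ$ is deleted.
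\end{abstract}

\section{Introduction}

A logic is {\em paraconsistent} when some contradiction fails to entail every formula. Since this is achieved by giving up classical inferences, it is natural to ask how few of them have to be given up. Arieli, Avron and Zamansky \cite{AAZmax} call a paraconsistent logic {\em maximally paraconsistent} if it loses its paraconsistency as soon as a new rule is added. In \cite{AAZideal} they call it {\em ideal} if, moreover, it has a deductive implication and it is a sublogic of classical logic CPL that collapses into CPL when any missing tautology is added.

Fuzzy logics supply many paraconsistent systems when consequence is required to preserve degrees of truth \cite{Bou,Ertola}. Coniglio, Esteva, Gispert and Godo \cite{CEGG} considered the degree-preserving companion $\Ginf$ of G\"odel logic with an involutive negation \cite{EGHN}, and its $n$-valued versions $\Gn$. They introduced the {\em saturated} paraconsistent logics, which are defined like the ideal ones but without the clause about missing tautologies. Their main result \cite[Theorem 1]{CEGG} concerns the extensions of $\Gn$ for $n>4$. It states that, for even $n$, the four-valued logic $\J_4$ is the only saturated one and the only ideal one. For odd $n$, it lists $\J_3$, $\J_4$ and $\JJ$ as the saturated ones, and $\J_3$ and $\J_4$ as the ideal ones.

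The proof in \cite{CEGG}, the only one we know of, starts from a description of {\em all} the extensions of $\Gn$ by families of products of finite matrices. This description rests on local finiteness and on the structure theory of discriminator varieties. That $\J_3$ and $\J_4$ are ideal is imported, through a term equivalence, from the study of finite-valued {\L}ukasiewicz logics in \cite{CEGG19}.

In this paper we dispense with all of these tools. A nonzero value of $p\land\ninv p$ is either $1/2$ or lies below $1/2$, and so it generates a chain with three or four elements, whatever $n$ may be. Hence, in any paraconsistent extension, the consequences of $p\land\ninv p$ that are built from this formula determine a filter of one fixed twelve-element algebra. There are three possible filters, and they define the three logics above. As $n$ plays no role in this argument, we also obtain the classification for the infinite-valued logic $\Ginf$, which is not given in \cite{CEGG}.

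One assertion of \cite[Theorem 1]{CEGG} is false as printed. Saturated logics are required to have a deductive implication, and we show that $\JJ$ has none. We prove every other assertion as it stands, and we prove that $\JJ$ meets all the remaining requirements of saturation, including the detachment half of the deduction-detachment theorem.

Our tools are classical. The filter just mentioned comes from a Lindenbaum matrix (see \cite{Woj}). Replacing variables by one-variable formulas that name their truth values is a familiar step in maximality proofs, see \cite{AAZmax,AAZideal} and \cite[Theorem 1]{CEGG19}, and Proposition~\ref{ideal} below uses a special case of the latter argument. For related criteria of maximal paraconsistency in terms of submatrices, see Pynko \cite{Pynko}. The three logics, the formula $\alpha$ and the plan of the incomparability proof are taken from \cite[Example 1]{CEGG}.

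We fix the definitions in Section~\ref{prelim}. Section~\ref{core} contains the one-variable argument and determines the maximally paraconsistent extensions. In Section~\ref{main} we decide which of them are saturated or ideal, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

\subsection{G\"odel logics with involution and their matrices}

Formulas are built from countably many variables with $\land$, $\to$, $\ninv$ and $\bot$. A {\em logic} is a Tarskian and structural consequence relation on these formulas, not necessarily finitary. We write $L\subseteq L'$, and call $L'$ an {\em extension} of $L$, when every rule of $L$ holds in $L'$.

The algebra $\std$ is the unit interval with $x\land y=\min(x,y)$, $\ninv x=1-x$, $\bot=0$, and with $x\to y$ equal to $1$ if $x\le y$ and to $y$ otherwise. The connectives $\lor$ (maximum), $\leftrightarrow$ and $\top$ are defined as usual. We put $\neg x=x\to\bot$ and $\Delta x=\neg\ninv x$; these are the characteristic functions of $\{0\}$ and of $\{1\}$. The subalgebra with domain $GV_n=\{i/(n-1): 0\le i\le n-1\}$ is denoted by $\GV{n}$. Since $\land$ and $\to$ depend only on the order,
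\begin{equation}\label{emb}
\text{if } 0<x<\tfrac12, \text{ then } (0,\tfrac13,\tfrac23,1)\mapsto(0,x,1-x,1) \text{ embeds } \GV{4} \text{ in } \std .
\end{equation}

A rule $\Gamma\vdash\varphi$ holds in $\Ginf$ if, for each evaluation $e$ on $\std$ and each element $a$, we have $a\le e(\varphi)$ whenever $a\le e(\gamma)$ for all $\gamma\in\Gamma$. The logic $\Gn$ is defined in the same way from $\GV{n}$, so that $\Ginf\subseteq\Gn$.\footnote{One can also quantify, as in \cite{CEGG}, over all the chains in the variety generated by $\std$ or by $\GV{n}$. A rule with finitely many premises expresses an inequality between terms, so both definitions give the same such rules. Our proofs apply unchanged to either definition.}

A matrix $\langle\mathbf A,F\rangle$ defines the logic whose rules $\Gamma\vdash\varphi$ are those such that $e[\Gamma]\subseteq F$ implies $e(\varphi)\in F$ for each evaluation $e$ on $\mathbf A$. The elements of $F$ are called {\em designated}. Let $D_k=GV_k\setminus\{0\}$ and $\mathbf B=\GV{3}\times\GV{4}$. Identifying matrices with their logics, we put
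\[
\begin{array}{ll}
\mathrm{CPL}=\langle\GV{2},\{1\}\rangle, \qquad & \J_3=\langle\GV{3},D_3\rangle,\\[3pt]
\J_4=\langle\GV{4},D_4\rangle, & \JJ=\langle\mathbf B,D_3\times D_4\rangle.
\end{array}
\]

\subsection{Maximal, saturated and ideal paraconsistency}

Paraconsistency always refers to $\ninv$. Thus $L$ is {\em paraconsistent} if $\varphi,\ninv\varphi\nvdash_L\psi$ for some $\varphi,\psi$, and {\em maximally paraconsistent} if, in addition, none of its proper extensions is paraconsistent.

We write $L+\varphi$ for the logic in which $\psi$ follows from $\Gamma$ iff it follows in $L$ from $\Gamma$ together with all the substitution instances of $\varphi$. A logic $L\subseteq\mathrm{CPL}$ is {\em maximal w.r.t.\ CPL} if $L+\varphi=\mathrm{CPL}$ for each classical tautology $\varphi$ that is not a theorem of $L$.

\begin{definition}[\cite{AAZideal}, {\cite[Definitions 3 and 4]{CEGG}}]\label{defsat}
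A logic $L$ is {\em saturated} if it has no proper paraconsistent extension and, for some primitive or defined binary connective $\Rightarrow$:
\begin{itemize}
\item[(i)] $L$ is paraconsistent;
\item[(ii)] $\Rightarrow$ is a {\em deductive implication}: $\Gamma,\varphi\vdash_L\psi$ iff $\Gamma\vdash_L\varphi\Rightarrow\psi$, for all $\Gamma,\varphi,\psi$;
\item[(iii)] $\ninv$ and $\Rightarrow$ are the classical negation and implication in the matrix of CPL;
\item[(iv)] $L\subseteq\mathrm{CPL}$.\footnote{The original definition allows any two-valued presentation of CPL in (iii) and (iv). For extensions of $\Ginf$ there is no choice: the usual rules for $\land$, together with $\bot\vdash q$, \ $\vdash p\to p$, \ $q\vdash p\to q$ and $p,p\to q\vdash q$, force the classical tables.}
\end{itemize}
It is {\em ideal} if it is saturated and maximal w.r.t.\ CPL.
\end{definition}

To state the correction we need the following variant.

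\begin{definition}\label{defweak}
A logic $L$ is {\em weakly saturated} if it meets the definition of a saturated logic with (ii) replaced by its right-to-left half, that is, by modus ponens $\varphi,\varphi\Rightarrow\psi\vdash_L\psi$.
\end{definition}

In the list ideal, saturated, weakly saturated, maximally paraconsistent, each property implies the next.

\section{Paraconsistent extensions of $\Ginf$}\label{core}

Fix a variable $p$, and let $Fm_1$ be the set of formulas with no variable other than $p$. For $\varphi\in Fm_1$, we write $\varphi(x)$ for the value of $\varphi$ at an element $x$ of an algebra, and $\varphi(\chi)$ for the result of substituting a formula $\chi$ for $p$. Put
\[
\tau=p\land\ninv p,\qquad \alpha=\Delta(p\leftrightarrow\ninv p),\qquad g=(\tfrac12,\tfrac13)\in B .
\]
On $[0,1]$, the formula $\alpha$ defines the characteristic function of $\{1/2\}$.

\begin{lemma}\label{onevar}
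\mbox{}
\begin{itemize}
\item[(a)] Each element of $\mathbf B$ is $\varphi(g)$ for some $\varphi\in Fm_1$.
\item[(b)] If $\varphi,\psi\in Fm_1$ and $\varphi(g)\le\psi(g)$, then $\tau,\varphi(\tau)\vdash\psi(\tau)$ holds in $\Ginf$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Given $(x,y)\in B$, choose $\varphi_1,\varphi_2\in\{\bot,p,\ninv p,\top\}$ with $\varphi_1(1/2)=x$ and $\varphi_2(1/3)=y$. As $\alpha(g)=(1,0)$, we can take $\varphi=(\alpha\land\varphi_1)\lor(\neg\alpha\land\varphi_2)$.

(b) The values of $\tau$ lie in $[0,1/2]$, so it suffices to see that $\min(x,\varphi(x))\le\psi(x)$ on this interval. This is clear for $x=0$. For $x=1/2$ it follows from the first coordinate of the hypothesis, and for $0<x<1/2$ from the second coordinate and (\ref{emb}).
\end{proof}

\begin{theorem}\label{cover}
Each paraconsistent extension $L$ of $\Ginf$ is contained in $\J_3$, in $\J_4$ or in $\JJ$.
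\end{theorem}

\begin{proof}
Let $F=\{\varphi(g): \varphi\in Fm_1 \text{ and } \tau\vdash_L\varphi(\tau)\}$. By Lemma~\ref{onevar}(b), if $\tau\vdash_L\varphi(\tau)$ and $\varphi(g)\le\psi(g)$, then $\tau\vdash_L\psi(\tau)$. In view of Lemma~\ref{onevar}(a), this shows that $F$ is upward closed. It also shows that, for all $\psi\in Fm_1$,
\begin{equation}\label{key}
\psi(g)\in F \quad\text{iff}\quad \tau\vdash_L\psi(\tau).
\end{equation}
The set $F$ is closed under meets, since $\varphi,\psi\vdash_L\varphi\land\psi$, and it contains $g$, since $\tau\vdash_L\tau$. It does not contain $(0,0)$: otherwise $\tau\vdash_L\bot$, and by structurality each pair $\varphi,\ninv\varphi$ would entail $\bot$, and hence every formula. So $F$ has a least element, which is nonzero and at most $g$. This element is $(\frac12,0)$, $(0,\frac13)$ or $(\frac12,\frac13)$. Accordingly, $F$ is
\[
D_3\times GV_4,\qquad GV_3\times D_4\qquad\text{or}\qquad D_3\times D_4 .
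\]
In the first two cases only one coordinate matters for designation, so the logic of $\langle\mathbf B,F\rangle$ is $\J_3$, $\J_4$ or $\JJ$, respectively.

It remains to see that this logic contains $L$. Let $\Gamma\vdash_L\chi$, and let $e$ be an evaluation on $\mathbf B$ with $e[\Gamma]\subseteq F$. By Lemma~\ref{onevar}(a), choose for each variable $q$ a formula $q'\in Fm_1$ with $q'(g)=e(q)$. The resulting substitution $\gamma\mapsto\gamma'$ satisfies $\gamma'(g)=e(\gamma)$ for all formulas $\gamma$. By (\ref{key}), $\tau\vdash_L\gamma'(\tau)$ for all $\gamma\in\Gamma$. By structurality, $\{\gamma'(\tau):\gamma\in\Gamma\}\vdash_L\chi'(\tau)$. Therefore $\tau\vdash_L\chi'(\tau)$, and so $e(\chi)=\chi'(g)\in F$.
\end{proof}

What is left is to inspect three small matrices. For this we use the formula $\beta=\tau\land\neg\alpha$. Observe that $\alpha$ vanishes on $GV_4$ while $\alpha(1/2)=1$, and that $\beta$ vanishes on $GV_3$ while $\beta(1/3)=1/3$. In particular, neither formula is ever designated in $\JJ$, while $\neg\alpha(g)=(0,1)$ and $\neg\beta(g)=(1,0)$. This gives the following table of valid rules.
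\begin{equation}\label{table}
\begin{array}{c|cccc}
 & \alpha\vdash\bot & \beta\vdash\bot & \vdash\neg\alpha & \vdash\neg\beta\\ \hline
\J_3 & \text{no} & \text{yes} & \text{no} & \text{yes}\\
\J_4 & \text{yes} & \text{no} & \text{yes} & \text{no}\\
\JJ & \text{yes} & \text{yes} & \text{no} & \text{no}
\end{array}
\end{equation}

\begin{corollary}\label{maxpar}
The maximally paraconsistent extensions of $\Ginf$, and those of $\Gn$ for odd $n>4$, are exactly $\J_3$, $\J_4$ and $\JJ$. For even $n>4$, the only maximally paraconsistent extension of $\Gn$ is $\J_4$.
\end{corollary}

\begin{proof}
We first determine which of the three logics extend $\Gn$. By (\ref{emb}), $\GV{4}$ embeds in $\GV{n}$ with $1/3\mapsto 1/(n-1)$. Taking $a=1/(n-1)$ in the definition of $\Gn$, we get $\Gn\subseteq\J_4$. If $n$ is odd, then $GV_3\subseteq GV_n$, and $a=1/2$ gives $\Gn\subseteq\J_3$. In this case $\Gn\subseteq\JJ$ too, because a rule valid in both factors is valid in the product. In particular, all three logics extend $\Ginf$. If $n$ is even, then $1/2\notin GV_n$, so $\neg\alpha$ is a theorem of $\Gn$. By (\ref{table}), neither $\J_3$ nor $\JJ$ then extends $\Gn$.

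The three logics are paraconsistent, as we see by sending $p$ to $1/2$, $1/3$ and $g$, respectively. So, by Theorem~\ref{cover}, each maximally paraconsistent extension of $\Ginf$ equals one of them. Conversely, let $J$ be one of them and let $L\supseteq J$ be paraconsistent. Theorem~\ref{cover} gives $J\subseteq L\subseteq J'$, where $J'$ is again one of the three. By (\ref{table}) they are pairwise incomparable, and hence $J=L=J'$.
\end{proof}

\section{The ideal and the saturated extensions of $\Gn$ and $\Ginf$}\label{main}

Following \cite{CEGG}, put $\varphi\Rightarrow\psi:=\neg\varphi\lor\psi$. This connective satisfies (iii). Each of the three logics satisfies (iv), since the bottom and top elements of its matrix form a copy of the matrix of CPL. After Corollary~\ref{maxpar}, only (ii) and maximality w.r.t.\ CPL have to be examined. The first result is known \cite{CEGG19}, and we include a direct proof.

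\begin{proposition}\label{ideal}
$\J_3$ and $\J_4$ are ideal.
\end{proposition}

\begin{proof}
Let $k\in\{3,4\}$. In $\GV{k}$ we have $x\Rightarrow y\in D_k$ iff $x\notin D_k$ or $y\in D_k$, which gives (ii).

Let $\varphi$ be a classical tautology with $e_0(\varphi)=0$ for some evaluation $e_0$ on $\GV{k}$. Suppose that an evaluation $e$ on $\GV{k}$ has $e(q)\notin\{0,1\}$ for some variable $q$. Then $e(\bot),e(q),e(\ninv q),e(\top)$ exhaust $GV_k$, so $e_0=e\circ\sigma$ for some substitution $\sigma$, and $e(\sigma\varphi)=0$. Thus the evaluations that designate all the instances of $\varphi$ are exactly the $\{0,1\}$-valued ones. This means that $\J_k+\varphi=\mathrm{CPL}$.
\end{proof}

\begin{proposition}\label{product}
$\JJ$ is weakly saturated. It is not maximal w.r.t.\ CPL, and no primitive or defined binary connective is a deductive implication for it.
\end{proposition}

\begin{proof}
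Modus ponens for $\Rightarrow$ is valid in both factors, and hence in the product. So $\JJ$ is weakly saturated.

The formulas $\neg\alpha$ and $\neg\beta$ are classical tautologies, and $\neg\alpha$ is not a theorem of $\JJ$. Let $e$ send every variable to $(0,\frac13)$. No value of $e$ has a coordinate equal to $1/2$, so $e$ designates all the instances of $\neg\alpha$. But $e(\neg\beta)=(1,0)$ is not designated. Hence $(\JJ)+\neg\alpha\neq\mathrm{CPL}$.

Finally, suppose that a formula $I(q,r)$ defines a deductive implication for $\JJ$. Since $\alpha\vdash\bot$ holds, $I(\alpha,\bot)$ is a theorem. The first coordinate of its value at $g$ is $I(1,0)$, computed in the subalgebra $\{0,1\}$. This coordinate is nonzero, so $I(1,0)=1$. Then $I(\top,\bot)$ always takes the value $(1,1)$, and (ii) yields $\top\vdash\bot$, which is false in $\JJ$.
\end{proof}

\begin{theorem}\label{classification}
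Let $n>4$ and let $L$ be an extension of $\Gn$.
\begin{enumerate}
\item For even $n$, the following conditions are equivalent:
\begin{itemize}
\item[-] $L$ is weakly saturated;
\item[-] $L$ is saturated;
\item[-] $L$ is ideal;
\item[-] $L=\J_4$.
\end{itemize}
\item For odd $n$, $L$ is weakly saturated iff $L$ is $\J_3$, $\J_4$ or $\JJ$.
\item For odd $n$, the following conditions are equivalent:
\begin{itemize}
\item[-] $L$ is saturated;
\item[-] $L$ is ideal;
\item[-] $L$ is $\J_3$ or $\J_4$.
\end{itemize}
\end{enumerate}
The equivalences in items 2 and 3 also hold for every extension $L$ of $\Ginf$.
\end{theorem}

\begin{proof}
A logic that is weakly saturated, saturated or ideal is maximally paraconsistent, so the only candidates are the extensions listed in Corollary~\ref{maxpar}. By Proposition~\ref{ideal}, $\J_3$ and $\J_4$ have all three properties. By Proposition~\ref{product}, $\JJ$ has only the first.
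\end{proof}

\begin{remark}
Theorem~\ref{classification} contains items 1 and 3 of \cite[Theorem 1]{CEGG}, and all of its item 2 except for the assertion that $\JJ$ is saturated in the sense of Definition~\ref{defsat}. Proposition~\ref{product} refutes that assertion. It comes from the proof of \cite[Proposition 5]{CEGG}, where $\neg x\lor y$ is taken to be a deductive implication for the product. However, a formula entails $\bot$ in the product as soon as it does so in one factor, whereas its negation is a theorem only if it is so in both (see \cite[Example 1]{CEGG}, and \cite[Section 3]{Prenosil} for products of matrices in general).

If ``saturated'' is read as in Definition~\ref{defweak}, then \cite[Theorem 1]{CEGG} holds word for word. Weakening (ii) in the definition of ideal logics too would change nothing, because $\JJ$ is not maximal w.r.t.\ CPL.
\end{remark}

\section{Conclusions}\label{concl}

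The maximally paraconsistent extensions of $\Ginf$, and of $\Gn$ for $n>4$, can be found without describing the other extensions. They come from the three proper lattice filters of $\GV{3}\times\GV{4}$ that contain $(\frac12,\frac13)$, and the parity of $n$ only decides which of the resulting logics extend $\Gn$. Two of these logics are ideal, and the third has no deductive implication. Consequently, under the original definitions, saturated and ideal paraconsistency coincide in this family, and the distinction drawn in \cite{CEGG} is recovered by asking only for modus ponens.

\end{document}
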